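# ONE FREE MULTIFLOW OVER TIME FOR ALL HORIZONS

Claude

*Autonomous unpublished manuscript*

Consider an undirected network with integer capacities, positive integer costs and a set of terminals, and let $\varphi(p)$ be the maximum of $p\cdot(\text{value})-(\text{cost})$ over the multiflows that may connect any two terminals. If costs are read as transit times, then $\varphi(p)$ is the largest amount that a steadily repeated multiflow delivers before time $p$. The best multiflow to repeat depends on $p$. We ask whether $p$ has to be known in advance.

We show that it does not. A single *half-integer* multiflow over time delivers exactly $\varphi(p)$ before every time $p$, with the two directions of each edge sharing its capacity. This extends Gale's theorem on earliest arrival flows to any number of terminals. Among commodity graphs without isolated nodes, exactly the complete multipartite ones admit such a theorem. At each time our multiflow has delivered at least half of what any multiflow over time could, and the fraction $1/2$ is best possible. A capacity scaling algorithm finds, in time polynomial in the input size and $1/\varepsilon$, a compact description of a multiflow that is within a factor $1+\varepsilon$ of $\varphi$ at all times. Finally, for directed networks with waiting allowed and finitely many integer horizons, we determine the best possible fraction for every commodity digraph.

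**1. Introduction.** A *network* $N=(G,T,c,a)$ consists of an undirected graph $G$ with node set $VG$ and edge set $EG$, a set $T\subseteq VG$ of at least two *terminals*, nonnegative integer *capacities* $c(e)$, and *positive* integer *costs* $a(e)$. A *$T$-path* is a simple path whose ends are distinct terminals. A *(free) multiflow* $f$ gives nonnegative weights to the $T$-paths so that the total weight $\zeta^f(e)$ of the paths through each edge $e$ is at most $c(e)$. Its value $v_f$ is the sum of the weights, and its cost is $a_f=a\cdot\zeta^f$. Our starting point is the following parametric problem:

(1.1) Given $p\ge0$, maximize $pv_f-a_f$ over all multiflows $f$.

Let $\varphi(p)$ be the optimum. The function $\varphi$ is convex, has finitely many linear pieces, and vanishes at $0$. Karzanov (1979) proved that (1.1) has a half-integer optimal solution. Such a solution can be found in strongly polynomial time (Karzanov 1994), and Goldberg and Karzanov (1997) gave combinatorial scaling algorithms. In these works $p$ is mainly a device, since for large $p$ one obtains a maximum multiflow of minimum cost.

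Every $p$ acquires a meaning if $a(e)$ is the time needed to traverse $e$. Take an optimal $f$ and send flow into each path $P$ at rate $f(P)$ during $[0,p-a(P))$. Then exactly $\varphi(p)$ units arrive before time $p$. For $|T|=2$ this is the temporally repeated flow of Ford and Fulkerson (1958), and no flow from one terminal to the other does better. Gale (1959) showed that in this case one flow is best for all $p$ simultaneously. This suggests the following question, which we have not found in the literature:

(1.2) For arbitrary $T$, is there one multiflow over time that delivers $\varphi(p)$ before time $p$ for every $p$?

Let us fix the model. An edge $e$ is a segment of length $a(e)$, traversed at unit speed, and its two directions are its *lanes*. A *route* is a directed walk from a terminal to a different terminal, with prescribed waiting times at its inner nodes. A route together with a departure time is a *particle*. A *multiflow over time* $F$ assigns a departure rate to each of finitely many routes. This rate is a nonnegative step function on $[0,\infty)$ with finitely many steps. We require that

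(1.3) at every moment, the total rate at which flow passes any inner point of an edge $e$, in both directions together, is at most $c(e)$.

We call $F$ *direct* if its routes are simple paths without waiting, and *half-integer* if its rates are. Let $F[\alpha,\beta)$ be the amount that leaves at time $\alpha$ or later and arrives before time $\beta$. Our main result answers (1.2).

THEOREM 1. *Every network has a direct half-integer multiflow over time $F$ with $F[0,p)=\varphi(p)$ for all real $p\ge0$.*

*Also, let finitely many windows $[\alpha,\beta)\subset[0,\infty)$ be given, no two of which satisfy $\alpha<\alpha'$ and $\beta'<\beta$. Then there is a direct half-integer $F$ with $F[\alpha,\beta)=\varphi(\beta-\alpha)$ for each of them.*

More generally, one may allow flow only between terminals adjacent in a *commodity graph* $H$ on $T$, in either direction. Let $\varphi_H$ be the corresponding optimum in (1.1). For the minimum cost maximum multiflow problem, the complete multipartite graphs are the only commodity graphs with bounded denominators (Karzanov 1987). The same graphs turn out to govern (1.2), although no integrality is asked for there.

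THEOREM 2. *Let $H$ have no isolated nodes. If $H$ is complete multipartite, then Theorem 1 holds for $H$ and $\varphi_H$. Otherwise, for each $\varepsilon>0$ there is a network in which every multiflow over time for $H$ has $F[0,p)<(2/3+\varepsilon)\varphi_H(p)$ for some $p$.*

Return to free multiflows, and let $M(p)$ be the supremum of $F[0,p)$ over all multiflows over time. It may exceed $\varphi(p)$, because an edge can serve one direction early and the other late. Nevertheless, Theorem 1 gives the best possible guarantee with respect to $M$.

THEOREM 3. *In every network $M(p)\le2\varphi(p)$. Hence the first multiflow of Theorem 1 has $F[0,p)\ge M(p)/2$ for all $p$. For each $\varepsilon>0$ there is a network with two terminals in which every multiflow over time has $F[0,p)<(1/2+\varepsilon)M(p)$ for some $p$.*

The size of the multiflow in Theorem 1 grows with the number of pieces of $\varphi$, for which no polynomial bound should be expected (cf. Zadeh 1973). A small loss removes this difficulty.

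THEOREM 4. *Given $N$ and $\varepsilon>0$, one can find a direct multiflow over time with $F[0,p)\ge\varphi(p)/(1+\varepsilon)$ for all $p\ge0$, in time polynomial in the size of $N$ and $1/\varepsilon$. The output is a list of static multiflows and switching rules, from which the route of any particle can be traced in polynomial time.*

Our last result concerns *directed* networks, in which each edge has only one lane. Here the allowed ordered pairs of terminals are the arcs of a loopless digraph $H$, and $M(p)$ refers to these pairs. The *height* of $H$ is the largest $k$ for which there are arcs $(s_1,t_1),\dots,(s_k,t_k)$ such that $(s_j,t_i)$ is not an arc whenever $i<j$.

THEOREM 5. *Let $H$ have height $k\ge1$. For every directed network and every integer $p^*$ there is a multiflow over time, possibly with waiting, such that $F[0,p)\ge M(p)/k$ for $p=1,\dots,p^*$. For no such $H$ can $1/k$ be replaced by a larger number.*

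Height one is the case of Gale's theorem. A complete digraph has height two, whatever its number of nodes.

REMARK 1. For one commodity, Wilkinson (1971) and Minieka (1973) constructed Gale's flows by successive shortest paths, and Minieka also treated latest departures. Fleischer and Tardos (1998) carried such results over to continuous time. Hoppe and Tardos (1994) gave an approximation scheme, from which Theorem 4 takes the idea of coarsening the capacities as the flow grows. Groß et al. (2012) studied approximation at all horizons, and obtained the fraction $1/2$ for a different problem, namely one commodity with bounded supplies and demands.

For several commodities, even one horizon gives an NP-hard problem in directed networks (Hall et al. 2007), and approximation schemes that stretch the horizon are known (Fleischer and Skutella 2007). The best answer to (1.2) that we can derive from earlier work is about $\varphi(p)/2$. It comes from averaging Gale's flows over all splittings of $T$ into sources and sinks, and it is not half-integer.

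The main obstacle to Theorem 1 is as follows. Problem (1.1) reduces to a flow problem in the *double covering* digraph (Karzanov 1979; Goldberg and Karzanov 1997). But this digraph changes with $p$, so Gale's theorem cannot be applied to it. Instead, we cut pieces out of the steady flows for different $p$ and splice them along saturated edges. The two copies of a node in the double covering become two moments of time. We must then show that no spliced particle returns to its own terminal, and that the pieces do not overload an edge.

Section 2 describes the dual of (1.1) and shows that its solutions can be chosen to move slowly with $p$. Section 3 contains the splicing construction and proves Theorem 1. Section 4 gives the scaling algorithm. Theorems 2 and 3 are proved in Section 5, and Theorem 5 in Section 6.

**2. Placements.** Let $S$ be the metric tree formed by half-lines $L_s$, $s\in T$, with a common origin $o$. Write $d$ for its metric and $|y|$ for $d(y,o)$. A *placement of radius* $r\ge0$ is a map $x:VG\to S$ that sends each terminal $s$ to the point of $L_s$ at distance $r$ from $o$. For an edge $e=uv$, put
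$$\gamma_x(e)=\max\{0,\ d(x(u),x(v))-a(e)\}.$$

The *line* of a $T$-path directed from $s$ to $t$ is $L_s\cup L_t$, with *coordinate* $-|y|$ on $L_s$ and $|y|$ on $L_t$. The path is *taut* for $x$ if $x$ maps all its nodes to its line and the coordinate grows by at least $a(e)$ along each of its edges $e$. This does not depend on the direction chosen. A taut path has no terminal as an inner node. A multiflow *fits* $x$ if all its paths of positive weight are taut and it saturates every edge with $\gamma_x(e)>0$.

The first statement is Karzanov's optimality criterion in geometric form; see also Hirai (2015).

STATEMENT 2.1. *The minimum of $c\cdot\gamma_x$ over placements of radius $r$ is $\varphi(2r)$. A multiflow $f$ and a placement $x$ of radius $r$ are both optimal if and only if $f$ fits $x$.*

PROOF. By the triangle inequality, every $T$-path $P$ has $a(P)+\gamma_x(P)\ge2r$, with equality exactly when $P$ is taut. Hence
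$$2rv_f-a_f\le\zeta^f\cdot\gamma_x\le c\cdot\gamma_x,$$
with equality throughout exactly when $f$ fits $x$.

By linear programming duality, there is $\gamma\ge0$ with $c\cdot\gamma=\varphi(2r)$ such that distinct terminals are at distance at least $2r$ under the lengths $a+\gamma$. For each node $v$, the number $r-\operatorname{dist}_{a+\gamma}(s,v)$ is positive for at most one terminal $s$. Place $v$ on $L_s$ at this distance from $o$, or at $o$ if there is no such $s$. Then $d(x(u),x(v))\le a(e)+\gamma(e)$ for each edge $e=uv$, so $\gamma_x\le\gamma$. $\square$

For $y,y'\in S$ and $\delta\ge0$, let $[y,y']_\delta$ be the point reached by moving from $y$ toward $y'$ through the distance $\min\{\delta,d(y,y')\}$.

STATEMENT 2.2. $d([y_1,y_1']_\delta,[y_2,y_2']_\delta)\le\max\{d(y_1,y_2),\ d(y_1',y_2')\}$.

PROOF. Put $w_i=[y_i,y_i']_\delta$ and assume $w_1\ne w_2$. Let $C_1$ be the component of $S-w_1$ containing $w_2$, and define $C_2$ symmetrically. If $y_1'\notin C_1$ and $y_2'\notin C_2$, then the segment from $y_1'$ to $y_2'$ contains $w_1$ and $w_2$, and we are done.

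So let $y_1'\in C_1$, say. Then $w_1\ne y_1'$, whence $d(y_1,w_1)=\delta$. Also $y_1\notin C_1$, since $w_1$ lies between $y_1$ and $y_1'$. Therefore $d(y_1,y_2)\ge d(y_1,w_2)-\delta=d(w_1,w_2)$. $\square$

The next fact is in the spirit of the dual update of Goldberg and Karzanov (1997) and of the proximity results of Hirai (2015).

STATEMENT 2.3. *Let $x$ be an optimal placement of radius $r$, and let $r'\ge0$. There is an optimal placement $x'$ of radius $r'$ with $d(x(v),x'(v))\le|r-r'|$ for all $v$.*

PROOF. Proceeding piece by piece, we may assume that $\varphi$ is linear between $2r$ and $2r'$. A multiflow $f$ that is optimal for $p=r+r'$ is then optimal for both $2r$ and $2r'$. Take any optimal placement $y$ of radius $r'$. Put $\delta=|r-r'|$ and $x'(v)=[x(v),y(v)]_\delta$. Then $x'$ has radius $r'$, and it suffices to show that $f$ fits $x'$.

If $e$ is not saturated, then $\gamma_x(e)=\gamma_y(e)=0$, so $\gamma_{x'}(e)=0$ by Statement 2.2. Now consider a path of $f$, and let $z(v)$ and $z'(v)$ be the coordinates of $x(v)$ and $y(v)$ on its line. The coordinate of $x'(v)$ is the median of $z(v)-\delta$, $z'(v)$ and $z(v)+\delta$. All three numbers grow by at least $a(e)$ along each edge $e$ of the path, and so does their median. $\square$

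A *bundle* is a finite multiset $g$ of directed $T$-paths that uses each lane of each edge $e$ at most $c(e)$ times. Its size is denoted by $|g|$. Giving weight $1/2$ to each member produces a multiflow. We say that $g$ is *optimal*, or *fits* $x$, if this multiflow does. If $g$ fits $x$ and $\gamma_x(e)>0$, then $g$ uses each lane of $e$ exactly $c(e)$ times. Put $Q=2|EG|+|VG||T|^2$.

STATEMENT 2.4 (KARZANOV 1979; GOLDBERG AND KARZANOV 1997). *For every rational $p\ge0$ there is an optimal bundle with at most $Q$ distinct members. It can be found in polynomial time.*

Indeed, multiply $a$ and $p$ by the denominator of $p$, and compute an optimal dual solution. Its double covering is an acyclic digraph with at most $Q$ arcs. Each lane of an edge $e$ is represented by at most one arc, of capacity $c(e)$, and source-to-sink dipaths project to directed $T$-paths. By Statement 2.1 of Goldberg and Karzanov (1997), the digraph has a flow saturating a prescribed set of arcs, and halving a path decomposition of any such flow solves (1.1). An integer flow of this kind gives the bundle.

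We will use the following observation.

(2.1) Let $(u,v)$ be a lane with $x(u)\ne x(v)$. On all lines that pass through $x(u)$ and then $x(v)$, these two points have the same coordinates.

In fact, a point $y\ne o$ of the segment between them has coordinate $-|y|$ if the motion from $x(u)$ to $x(v)$ is directed toward $o$ at $y$, and coordinate $|y|$ otherwise.

**3. Splicing.** A *front* is a pair $(m,x)$, where $m$ is a moment of time and $x$ is a placement. If $x$ has radius $r$, the *window* of the front is $[m-r,m+r)$. We consider only fronts with $m\ge r$.

A *plan* consists of fronts $(m_i,x_i)$ for $i=0,\dots,n$, integer capacities $c=c_0\ge c_1\ge\dots\ge c_{n+1}=0$, and bundles $g_0,\dots,g_{n-1}$ and $h_0,\dots,h_n$. With $g_{-1}=g_n=\emptyset$, we require:

(3.1)

(i) $d(x_i(v),x_{i+1}(v))\le m_{i+1}-m_i$ for all $v$ and $0\le i<n$;

(ii) for $0\le i\le n$, both $g_{i-1}$ and $g_i+h_i$ are bundles that fit $x_i$ under the capacities $c_i$;

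(iii) $h_i$ uses each lane of each edge $e$ at most $c_i(e)-c_{i+1}(e)$ times.

The bundle $g_i$ will be used between fronts $i$ and $i+1$, and $h_i$ from front $i$ on. The decrease of capacities is needed mainly in Section 4. Let $[\alpha_i,\beta_i)$ be the window of front $i$, and put $\beta_{n+1}=\infty$ and $\gamma_i=\gamma_{x_i}$. Applying (i) to a terminal shows that $\alpha_i$ and $\beta_i$ are nondecreasing in $i$.

STATEMENT 3.1. *Every plan yields a direct half-integer multiflow over time $F$ in $N$. Its total arrival rate is zero before $\beta_0$, and is*
$$\tfrac12\bigl(|g_i|+|h_0|+\dots+|h_i|\bigr)$$
*during $[\beta_i,\beta_{i+1})$. If all $h_i$ are empty, then $F[\alpha_i,\beta_i)=c_i\cdot\gamma_i$ for each $i$.*

PROOF. *Construction.* A *run of level $i$* is a member $P$ of $g_i+h_i$ together with a real departure time. It moves along $P$ without waiting. Let $j=i$, or let $j=i+1$ and $P\in g_i$. Then $P$ is taut for $x_j$, and we write $z_j(v)$ for the coordinate of $x_j(v)$ on the line of $P$. The run is *early* for front $j$ at a node $v$ if it reaches $v$ before time $m_j+z_j(v)$, and *late* otherwise. Runs from $h_i$ are declared early for front $i+1$ everywhere.

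By tautness, a run that is early at one node stays early. It *crosses* front $j$ on the lane $(u,v)$ of an edge $e$ if it is late at $u$ and early at $v$. This means that it enters the lane at a time $\eta$ with
$$m_j+z_j(u)\le\eta<m_j+z_j(v)-a(e).\tag{3.2}$$
This interval has length $\gamma_j(e)$. By (2.1), it depends only on $j$ and the lane.

By (3.1)(i), a run of level $i$ that is early for front $i$ is also early for front $i+1$. Call its visit to a node *active* if it is late for front $i$ and early for front $i+1$ there. Thus a run first makes the visits that are late for both fronts, then the active ones, and then those early for both. Any of these groups may be empty.

For each $i$ and each lane of an edge $e$ with $\gamma_i(e)>0$, both $g_i+h_i$ and $g_{i-1}$ have exactly $c_i(e)$ members on that lane. Fix a bijection between them. It matches each run of level $i$ that crosses front $i$ on this lane with a run of level $i-1$ that enters the lane at the same time. The latter run also crosses front $i$ there. No run crosses front $0$, as $g_{-1}$ is empty.

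Now start a particle on every run whose first visit is active. Whenever the current run, of level $i$, crosses front $i$, the particle *switches* to the matched run of level $i-1$. Several switches may occur on one lane. The particle stops at the last node of its current run. All its visits are active, and it departs at time $\alpha_0\ge0$ or later.

Conversely, consider a run of level $i$ that has an active visit or crosses front $i$. It is late for front $i$ at its first node and early for front $i+1$ at its last node. So either its first visit is active, or it crosses front $i+1$ on exactly one lane. In the latter case it is matched there with exactly one run of level $i+1$. By downward induction on $i$,

(3.3) each such run is followed by exactly one particle, which makes all its active visits; no other run is followed by a particle.

Send the particles at rate $1/2$ each. Every switch is decided by comparing a time with fixed constants. So for each starting path the route is a step function of the departure time. This defines $F$.

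*Amounts.* The last visit of a run from $g_i$ is active if and only if it occurs in $[\beta_i,\beta_{i+1})$. For a run from $h_i$, the interval is $[\beta_i,\infty)$. With (3.3), this gives the arrival rate.

Suppose all $h_i$ are empty. A particle that starts at level $j$ and stops at level $j'$ leaves during $[\alpha_j,\alpha_{j+1})$ and arrives during $[\beta_{j'},\beta_{j'+1})$. Hence it counts in $F[\alpha_i,\beta_i)$ if and only if $j\ge i>j'$, that is, it switches at front $i$. By (3.2) and (3.3), each lane of $e$ contributes $c_i(e)\gamma_i(e)/2$. The total is $c_i\cdot\gamma_i$.

*The ends are distinct.* Fix a particle. To a switch at front $i$, on a lane $(u,v)$ entered at time $\eta$, assign the number $\xi=\eta-m_i$. Along the particle, $\eta$ does not decrease and $m_i$ does not increase. So $\xi$ does not decrease. By (3.2), $z_i(u)\le\xi<z_i(v)$.

If $\xi<0$, then $x_i(u)$ has a negative coordinate on the lines of both matched runs, so they have the same first terminal. If $\xi\ge0$, then $x_i(v)$ has a positive coordinate on both lines, so they have the same last terminal. Let $R$ be the run reached after all switches with $\xi<0$. Then the particle starts at the first terminal $s$ of $R$ and stops at its last terminal $t\ne s$.

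*The route is simple.* Define
$$b_s(y)=-|y|\ \text{ for }y\in L_s,\qquad b_s(y)=|y|\ \text{ otherwise},\tag{3.4}$$
and put $\kappa_i(v)=m_i+b_s(x_i(v))$. Since $b_s$ is $1$-Lipschitz, $\kappa_i(v)$ is nondecreasing in $i$. Suppose the particle visits $v$ at time $\theta$ and at level $i$. We claim that $\theta\ge\kappa_i(v)$, and that $\theta<\kappa_{i+1}(v)$ if the current run comes from $g_i$.

For $R$ and the runs before it, this just says that the visit is active. A run after $R$ comes from $g_i$, ends at $t$, and was entered by a switch with $\xi\ge0$. Hence $\theta\ge m_{i+1}$. Since this run is early for front $i+1$, we have $z_{i+1}(v)>0$. So $x_{i+1}(v)\in L_t$ and $\theta<\kappa_{i+1}(v)$. If also $x_i(v)\in L_t$, then lateness for front $i$ gives $\theta\ge\kappa_i(v)$. Otherwise
$$|x_i(v)|\le d(x_i(v),x_{i+1}(v))\le m_{i+1}-m_i,$$
whence $\kappa_i(v)\le m_{i+1}\le\theta$. This proves the claim.

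A second visit to $v$, at a time $\theta'>\theta$, would be made on a run from some $g_j$ with $j<i$. Then $\theta'<\kappa_{j+1}(v)\le\kappa_i(v)\le\theta$, a contradiction.

*Capacities.* Fix a moment $\theta$, an edge $e=uv$, and the point $w$ of $e$ at distance $\delta$ from $u$, where $0<\delta<a(e)$. Put $y_i=[x_i(u),x_i(v)]_\delta$. By Statement 2.2, $d(y_i,y_{i+1})\le m_{i+1}-m_i$. So both moments $m_i-|y_i|$ and $m_i+|y_i|$ are nondecreasing in $i$. Let $\nu_i$ count how many of these two moments are at most $\theta$, and put $\nu_{n+1}=0$. Then $2\ge\nu_0\ge\dots\ge\nu_{n+1}$.

Regard $w$ as a node subdividing $e$, placed at $y_i$ by $x_i$. Taut paths remain taut, so the words early, late and active make sense at $w$. Suppose a particle passes $w$, and its level drops from $j$ to $j'\le j$ on $e$. At $w$, its run of level $j$ is early for front $j+1$, and its run of level $j'$ is late for front $j'$. Two runs matched at a front are both early or both late for that front at $w$. Hence one of these runs is active at $w$. By (3.3), it suffices to count the runs that are active at $w$ at time $\theta$.

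Suppose $g_i$ uses $e$. By (2.1), the points $y_i,y_{i+1}$ have fixed coordinates $z,z'$ for the paths on one lane of $e$, and $-z,-z'$ for those on the other. Also $|z-z'|\le m_{i+1}-m_i$. The runs on the two lanes are active at $w$ during
$$[m_i+z,\ m_{i+1}+z')\quad\text{and}\quad[m_i-z,\ m_{i+1}-z'),$$
respectively. Exactly $\nu_i-\nu_{i+1}$ of these two intervals contain $\theta$. So $g_i$ contributes at most $c_{i+1}(e)(\nu_i-\nu_{i+1})$ runs, and this bound also holds if $g_i$ avoids $e$. Similarly, $h_i$ contributes at most $(c_i(e)-c_{i+1}(e))\nu_i$ runs. The total is at most
$$\sum_{i=0}^n\bigl(c_i(e)\nu_i-c_{i+1}(e)\nu_{i+1}\bigr)=c(e)\nu_0\le2c(e).$$
Each particle has rate $1/2$, so (1.3) holds. $\square$

PROOF OF THEOREM 1. Put $p_0=0$, and let $p_1<\dots<p_n$ be the positive breakpoints of $\varphi$. Put $m_i=p_i/2$ and $c_i=c$ for $i\le n$. Starting from $x_0\equiv o$, Statement 2.3 gives optimal placements $x_i$ of radius $p_i/2$ that satisfy (3.1)(i).

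By Statement 2.4, choose $g_i$ optimal at a rational point of $(p_i,p_{i+1})$, and $h_n$ optimal at a rational point beyond $p_n$. Let the other $h_i$ be empty. Each chosen bundle is optimal on its whole closed piece of $\varphi$, so (3.1)(ii) follows from Statement 2.1. Thus we have a plan with windows $[0,p_i)$. The arrival rate in Statement 3.1 is the slope of $\varphi$, whence $F[0,p)=\varphi(p)$ for all $p$.

For the second assertion, order the windows so that both their ends are nondecreasing. Add an empty window at the left end of the first one, and another at the right end of the last one. Between consecutive windows, insert convex combinations of them so that any two consecutive lengths lie in one closed piece of $\varphi$. The midpoints $m_i$ and half-lengths $r_i$ satisfy $|r_{i+1}-r_i|\le m_{i+1}-m_i$. Choose optimal placements $x_i$ of radius $r_i$ by Statement 2.3, and choose $g_i$ optimal for both $2r_i$ and $2r_{i+1}$. With all $h_i$ empty and $c_i=c$ for $i\le n$, this is a plan. It gives $F[\alpha_i,\beta_i)=c\cdot\gamma_i=\varphi(2r_i)$. $\square$

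**4. Capacity scaling algorithm.** We prove Theorem 4 by computing a short plan. By doubling the capacities and halving the result, we may assume that $c$ is even. An integer multiflow $f$ is identified with the bundle that contains $f(P)$ copies of each path $P$ in each direction. Put $K=4|EG|(Q+1)/\varepsilon$.

The algorithm maintains a horizon $p$, a scale $\Delta$, and capacities $c'$ divisible by $\Delta$. It also maintains a placement $x$ of radius $p/2$ and a multiflow $f$ that fits $x$ under $c'$. The multiflow $f$ has at most $Q$ paths, with weights divisible by $\Delta/2$. From time to time a part of $f$ is *frozen*, after which it never changes. Let $\rho$ be $v_f$ plus the total value frozen so far.

Initially $p=0$, $\Delta=2$, $c'=c$, $x\equiv o$ and $f=0$. This gives front $0$. An iteration has two steps.

(A) *Advance.* If $f$ is optimal under $c'$ for all larger horizons, freeze $f$ and stop. Otherwise increase $p$ to the largest horizon for which $f$ is optimal, update $x$ by Statement 2.3, and record the front $(p/2,x)$. Replace $f$ by a multiflow that is optimal under $c'$ on the linear piece beginning at $p$. It is obtained by applying Statement 2.4 to the capacities $c'/\Delta$ and multiplying the resulting multiflow by $\Delta$.

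(B) *Rescale.* While $\rho\ge K\Delta$, do the following. Double $\Delta$. Round each weight of $f$ down to a multiple of $\Delta$, and freeze the remainders. Subtract their load from $c'$, and round $c'$ down to multiples of $\Delta$.

After a doubling, $f$ still obeys $c'$, and saturated edges stay saturated. So $f$ still fits $x$.

For the iteration that records front $i$, let $c_i$ be the capacities before (B), let $h_i$ be the flow frozen in (B), and let $g_i$ be what remains. At the last front, the final $f$ is added to $h_n$ instead. Then (3.1) holds. Statement 3.1 gives a direct multiflow over time $F$. Its arrival rate at time $\theta$ is the value $\rho(\theta)$ of $\rho$ after the last iteration with horizon at most $\theta$.

STATEMENT 4.1. *The algorithm runs in time polynomial in the size of $N$ and $1/\varepsilon$.*

PROOF. Each replacement in (A) increases $v_f$, and hence $\rho$, by at least $\Delta/2$. Step (B) preserves $\rho$. We have $\rho<K\Delta$ before each step (A), and $\rho\le c(EG)$ throughout. So there are $O(\log(c(EG)+2))$ scales, with at most $2K+1$ iterations at each.

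The new horizon in (A) is the largest $p$ for which some $\gamma\ge0$ has $c'\cdot\gamma\le pv_f-a_f$ and makes all $(a+\gamma)$-distances between terminals at least $p$. With node potentials, this is a linear program of polynomial size. Its solution also gives the placement $y$ in the proof of Statement 2.3, which is applied to a single piece here.

By half-integrality, the breakpoints are fractions with denominators at most $2c(EG)$. So $p+1/(8c(EG)^2)$ lies inside the next piece, and Statement 2.4 can be applied there. Finally, an update of $x$ either shifts a node by half the change of $p$ or puts it at $y(v)$. Hence all numbers keep polynomial size. $\square$

To specify the bijections of Section 3, number the members of each bundle on a lane consecutively, path by path, and match equal numbers. A particle switches at most once per front, so it can be traced in polynomial time. The next statement completes the proof of Theorem 4.

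STATEMENT 4.2. *For all $p\ge0$, $\varphi(p)\le(1+\varepsilon)F[0,p)$.*

PROOF. Let the $j$th doubling occur at horizon $\theta_j$. Let it freeze the multiflow $f^j$ and produce the scale $\Delta_j$ and the capacities $c^j$, where $c^0=c$. Write $\varphi_j$ for the optimum of (1.1) under $c^j$, and put $\psi_j(p)=pv_{f^j}-a_{f^j}$. Since $f$ is optimal both before and after a doubling,
$$\varphi_{j-1}(\theta_j)=\varphi_j(\theta_j)+\psi_j(\theta_j).\tag{4.1}$$
If $J$ is the number of doublings with $\theta_j\le p$, then
$$F[0,p)=\varphi_J(p)+\psi_1(p)+\dots+\psi_J(p).\tag{4.2}$$
Indeed, the right-hand side vanishes at $0$, is continuous by (4.1), and has slope $\rho$.

Put $\delta_j=(c^{j-1}-c^j)(EG)$. Let $x$ be the placement at the $j$th doubling; it is optimal for both $c^{j-1}$ and $c^j$. For $p\ge\theta_j$, Statement 2.3 gives a placement $y$ of radius $p/2$ that is optimal for $c^j$ and within $(p-\theta_j)/2$ of $x$ at every node. Then $\gamma_y\le\gamma_x+(p-\theta_j)$. By (4.1), $(c^{j-1}-c^j)\cdot\gamma_x=\psi_j(\theta_j)\le\psi_j(p)$. Therefore
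$$\varphi_{j-1}(p)-\varphi_j(p)\le(c^{j-1}-c^j)\cdot\gamma_y\le\psi_j(p)+\delta_j(p-\theta_j).$$
Summing over $j\le J$ and using (4.2), we obtain
$$\varphi(p)-F[0,p)\le\int_0^p\sum_{j:\,\theta_j\le\theta}\delta_j\ d\theta .$$

The rounding gives $\delta_j\le|EG|(Q+1)\Delta_j$. Hence $\delta_1+\dots+\delta_j\le\varepsilon K\Delta_j/2$. From the $j$th doubling on, $\rho\ge K\Delta_j/2$. So the integrand is at most $\varepsilon\rho(\theta)$, and the integral is at most $\varepsilon F[0,p)$. $\square$

**5. Sharpness.** We first bound what can be delivered for a single horizon. The argument adapts the cut over time of Ford and Fulkerson (1958).

STATEMENT 5.1. $M(p)\le2\varphi(p)$.

PROOF. Let $x$ be an optimal placement of radius $r=p/2$. Consider a particle from $s$ to $t$ that arrives before $p$, and put $\kappa(v)=r+b_s(x(v))$, with $b_s$ as in (3.4). Since $\kappa(s)=0$ and $\kappa(t)=p$, the particle enters some lane $(u,v)$ of an edge $e$ at a time in $[\kappa(u),\kappa(v)-a(e))$. In particular, $b_s$ grows by more than $a(e)$ from $x(u)$ to $x(v)$.

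Let $z(u),z(v)$ be the coordinates in (2.1). If $z(u)>b_s(x(u))$, then the motion from $x(u)$ to $x(v)$ goes outward along $L_s$. If $z(v)<b_s(x(v))$, it goes inward along another half-line. In both cases $b_s$ would decrease, so neither occurs.

Thus the particle enters the lane during $[r+z(u),\ r+z(v)-a(e))$. This interval has length $\gamma_x(e)$ and does not depend on $s$. Summing over all lanes gives $F[0,p)\le2c\cdot\gamma_x=2\varphi(p)$. $\square$

Both examples below use a path whose edges are needed in series by a small early flow and in parallel by a large later one. Let $n$ be large and $q=n^2$. Let $Z=(w_0,\dots,w_n)$ and $Z'=(w_0',\dots,w_n')$ be disjoint paths whose edges have transit time $1$. A particle is said to *pass* an edge at the moment when it is at the midpoint.

PROOF OF THEOREM 3. It remains to give the example. Let the terminals be $s=w_0$ and $t=w_0'$, and give capacity $1$ to the edges of $Z$ and $Z'$. Add a node $w^*$ and the following *long* edges, each of transit time $q$ and capacity $4$:

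- $w_nw_n'$;
- $sw_j$ and $tw_j'$ for even $j\ge2$;
- $w^*w_j$ and $w^*w_j'$ for odd $j$.

The path formed by $Z$, $w_nw_n'$ and $Z'$ can be used at rate $1$ from both ends during $[0,q-2n)$, since the two directions occupy $Z$, and likewise $Z'$, at different times. So $M(2q)\ge2(q-2n)$.

For $j=2,\dots,n$ there is a path from $s$ to $t$ of length $4q+2$ through $w_{j-1}w_j$, $w^*$ and $w_{j-1}'w_j'$. For the same reason, all these paths can be used at rate $1$ from both ends during $[0,q-2)$. So $M(5q)\ge2(n-1)(q-2)$.

Now take any $F$. A particle from $t$ to $s$ that arrives before $2q$ uses only one long edge, necessarily $w_nw_n'$. So it passes every edge of $Z$ during $[q,2q)$.

At most $30q$ units pass the edges $w_0w_1$, $w_0'w_1'$ and $w_nw_n'$ before time $5q$. Consider a particle from $s$ to $t$ that avoids these edges and arrives before $5q$. It passes one of the other $n-1$ edges of $Z$ after at least one long edge and before at least three. So it does this during $[q,2q)$.

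Each edge of $Z$ admits at most $q$ units during that interval. Adding the symmetric bound for $Z'$, we get
$$F[0,5q)\le(n-1)\bigl(2q-F[0,2q)\bigr)+30q .$$
Hence $F[0,2q)/M(2q)+F[0,5q)/M(5q)\le1+O(1/n)$. $\square$

PROOF OF THEOREM 2. If $H$ is complete multipartite, identify the terminals within each part and apply Theorem 1. Taut paths, and hence the routes built in Section 3, have no inner terminals. So they correspond to allowed paths of the original network. Conversely, every allowed path contains an allowed subpath without inner terminals. Thus the optimum of (1.1) in the new network is $\varphi_H$, and the first assertion follows.

Otherwise there are adjacent nodes $s,t$ of $H$ and a third node $s'$ adjacent to neither. Let $t'$ be a neighbor of $s'$. These four terminals are distinct. We leave all other terminals isolated in $G$. Take $Z$ and $Z'$ on new nodes, with capacity $1$ on $Z$ and $n$ on $Z'$. Add the following edges:

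| edges | transit time | capacity |
|---|---|---|
| $sw_0$ and $tw_n$ (the *thin* edges) | $q$ | $1$ |
| $s'w_j$ for even $j$; $w_0'w_j$ for odd $j$ | $q$ | $2$ |
| $t'w_n'$ | $3q$ | $n$ |
| $sw_j'$ for even $j$; $tw_j'$ for odd $j$ | $3q$ | $2n$ |

We can send one unit from $s$ to $t$ along $Z$. Alternatively, we can send $n$ units from $s'$ to $t'$, one through each edge of $Z$ and then along $Z'$. Or we can send $n^2$ units from $s$ to $t$, with $n$ through each edge of $Z'$. Therefore
$$\varphi_H(3q)\ge q-n,\qquad\varphi_H(6q)\ge n(q-n-1),\qquad\varphi_H(7q)\ge n^2(q-1).\tag{5.1}$$

Take any $F$ for $H$. A particle that arrives before $3q$ travels between $s$ and $t$, and passes every edge of $Z$ during $[q,2q)$.

Without the thin edges, $s,t,t'$ are at mutual distances at least $6q$. So a particle that avoids the thin edges and arrives before $6q$ travels between $s'$ and $t'$. Let $X$ be the amount of such particles leaving $s'$, and $Y$ the amount leaving $t'$. Each of the former passes some edge of $Z$ during $[q,2q)$. Each of the latter passes every edge of $Z'$ during $[3q,4q)$.

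Finally, let $W$ be the amount that avoids both the thin edges and $t'w_n'$ and arrives before $7q$. These particles travel between $s$ and $t$, and each passes some edge of $Z'$ during $[3q,4q)$.

The capacities of $Z$ and $Z'$ give
$$nF[0,3q)+X\le nq,\qquad nY+W\le n^2q .$$
Also $F[0,6q)\le X+Y+12q$ and $F[0,7q)\le W+7q(n+2)$. Hence
$$\frac{F[0,3q)}{q}+\frac{F[0,6q)}{nq}+\frac{F[0,7q)}{n^2q}\le2+O(1/n).$$
Together with (5.1), this proves the second assertion. $\square$

**6. Directed networks.** We prove Theorem 5 in two statements. The first uses the level-set rounding by which Chekuri and Madan (2017) bounded the flow-cut gap for a single multicut problem. Their parameter of the commodity digraph is essentially our height. Here different levels serve different horizons.

STATEMENT 6.1. *If $H$ has height $k$, then some $F$ has $F[0,p)\ge M(p)/k$ for $p=1,\dots,p^*$.*

PROOF. Form the time-expanded digraph. It has nodes $(v,\theta)$ for $\theta=0,\dots,p^*-1$. Each arc $e=(u,v)$ has copies from $(u,\theta)$ to $(v,\theta+a(e))$ of capacity $c(e)$. There are also uncapacitated waiting arcs from $(v,\theta)$ to $(v,\theta+1)$.

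Call a dipath *allowed* if it goes from a copy of $s$ to a copy of $t$ for some arc $(s,t)$ of $H$. A fractional packing of allowed dipaths gives a multiflow over time, each dipath being used for one unit of time. Conversely, rounding all times down turns any multiflow over time, restricted to arrivals before $p^*$, into such a packing.

Suppose no packing meets all the required bounds. By Farkas' lemma, there are numbers $\mu_1,\dots,\mu_{p^*}\ge0$ and arc lengths $\ell\ge0$, zero on waiting arcs, with two properties. First, every allowed dipath ending at time $\theta$ has length at least $U(\theta)=\sum_{p>\theta}\mu_p$. Second,
$$k\,(c\cdot\ell)<\sum_p\mu_pM(p).\tag{6.1}$$

For a terminal $t$ and a node $y$ of the expanded digraph, let $D_t(y)$ be the $\ell$-distance to $y$ from the copies of all $s$ such that $(s,t)$ is an arc of $H$. For $\lambda\ge0$, let $C_\lambda$ be the set of arcs $(y,y')$ with $D_t(y)\le\lambda<D_t(y')$ for some $t$. It contains no waiting arc.

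Let $U(p)\le\lambda<U(p-1)$. Along an allowed dipath that reaches $t$ before time $p$, the value of $D_t$ starts at $0$ and ends above $\lambda$. So the dipath meets $C_\lambda$, and $c(C_\lambda)\ge M(p)$. It follows that
$$\int_0^\infty c(C_\lambda)\,d\lambda\ge\sum_p\mu_pM(p).$$

For fixed $y$, the numbers $D_t(y)$ take at most $k$ finite values. Indeed, let $D_{t_1}(y)>D_{t_2}(y)>\cdots$ be finite, and let $s_j$ attain $D_{t_j}(y)$. Then $(s_j,t_j)$ is an arc of $H$, while $(s_j,t_i)$ is not an arc for $i<j$.

Since $D_t(y')\le D_t(y)+\ell(y,y')$, an arc $(y,y')$ lies in $C_\lambda$ for a set of $\lambda$ of measure at most $k\ell(y,y')$. So the integral is at most $k(c\cdot\ell)$, contrary to (6.1). $\square$

STATEMENT 6.2. *If $H$ has height $k$ and $n\ge2$, then there are a directed network and integer horizons $p_1,\dots,p_k$ such that every $F$ has $\sum_iF[0,p_i)/M(p_i)\le1+4k^2/n$.*

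PROOF. Take arcs $(s_i,t_i)$ as in the definition of height. The $s_i$ are distinct, and so are the $t_i$. Put $B=n^{k-1}$. Take a dipath $(w_1,\dots,w_{2B})$ on new nodes with unit transit times, and call its arcs $(w_{2j-1},w_{2j})$ *bottlenecks*.

For each $i$, split the $B$ bottlenecks into $n^{i-1}$ consecutive groups of $n^{k-i}$ each. For a group that runs from $w_j$ to $w_{j'}$, add two arcs of *type $i$*. One is $(s_i,w_j)$, of transit time $j$. The other is $(w_{j'},t_i)$, of transit time $2B-j'+i$. All capacities are $1$.

Every dipath from a terminal to $t_i$ without inner terminals has length $2B+i$. Put $p_i=2B+i+1$. Then $M(p_i)\ge n^{i-1}$, and walks with inner terminals are too long for all these horizons.

Let $X_i$ be the amount that $F$ delivers from $s_i$ to $t_i$ before $p_i$. Each of these particles traverses a whole group of type $i$, entering an arc with tail $w_j$ during $[j,j+1)$. Hence $\sum_iX_in^{k-i}\le B$, that is, $\sum_iX_i/n^{i-1}\le1$.

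No particle reaches $t_j$ with $j>i$ before $p_i$, and no particle may go from $s_j$ with $j>i$ to $t_i$. So every other particle that arrives before $p_i$ uses an arc of type less than $i$. There are at most $4n^{i-2}$ such arcs. Each can be entered by these particles only during an interval of length at most $k$. Thus $F[0,p_i)\le X_i+4kn^{i-2}$. Dividing by $n^{i-1}$ and summing over $i$ gives the result. $\square$

**References**

- Chekuri, C., V. Madan (2017). Approximating multicut and the demand graph. *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms*, 855–874.
- Fleischer, L., M. Skutella (2007). Quickest flows over time. *SIAM J. Comput.* **36** 1600–1630.
- Fleischer, L., É. Tardos (1998). Efficient continuous-time dynamic network flow algorithms. *Oper. Res. Lett.* **23** 71–80.
- Ford, L. R., D. R. Fulkerson (1958). Constructing maximal dynamic flows from static flows. *Oper. Res.* **6** 419–433.
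- Gale, D. (1959). Transient flows in networks. *Michigan Math. J.* **6** 59–63.
- Goldberg, A. V., A. V. Karzanov (1997). Scaling methods for finding a maximum free multiflow of minimum cost. *Math. Oper. Res.* **22** 90–109.
- Groß, M., J.-P. W. Kappmeier, D. R. Schmidt, M. Schmidt (2012). Approximating earliest arrival flows in arbitrary networks. *Algorithms – ESA 2012*, Lecture Notes in Computer Science **7501**, Springer, 551–562.
- Hall, A., S. Hippler, M. Skutella (2007). Multicommodity flows over time: Efficient algorithms and complexity. *Theoret. Comput. Sci.* **379** 387–404.
- Hirai, H. (2015). L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optim.* **18** 1–37.
- Hoppe, B., É. Tardos (1994). Polynomial time algorithms for some evacuation problems. *Proc. 5th ACM-SIAM Symposium on Discrete Algorithms*, 433–441.
- Karzanov, A. V. (1979). A minimum cost maximum multiflow problem. *Combinatorial Methods for Flow Problems*, Inst. for System Studies, Moscow, iss. 3, 138–156 (Russian).
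- Karzanov, A. V. (1987). Unbounded fractionality in the maximum and minimum-cost multicommodity flow problems (Russian). English translation in *Amer. Math. Soc. Translations, Ser. 2*, **158** (1994) 71–80.
- Karzanov, A. V. (1994). Minimum cost multiflows in undirected networks. *Math. Programming* **66** 313–325.
- Minieka, E. (1973). Maximal, lexicographic, and dynamic network flows. *Oper. Res.* **21** 517–527.
- Wilkinson, W. L. (1971). An algorithm for universal maximal dynamic flows in a network. *Oper. Res.* **19** 1602–1612.
- Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming* **5** 255–266.
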